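# A Hidden $GL_3$ Symmetry: $q,t$-Narayana Polynomials over the Space of Conics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q,t$-Narayana polynomials $N_{n,k}(q,t)$ are symmetric because they are characters of $GL_2$. We show that this is part of a $GL_3$ symmetry, by constructing a flat $GL_3$-equivariant family of algebras over the $\mathbb P^5$ of plane conics. Over a pair of lines, the fiber has a basis of noncrossing partitions, graded by the skip statistic. Over a double line, it is the part of the diagonal coinvariants whose characters are the $N_{n,k}(q,t)$. A second family shows that the Grassmannian $\mathrm{Gr}(2,k+1)$ degenerates flatly to the variety of bivariate polynomials with at most $k$ independent derivatives. The bigraded Hilbert function of this variety is given by the $N_{n,k}(q,t)$. We deduce a description of $N_{n,k}(q,t)$ by Plücker coordinates, a positivity theorem, and a formula at $t=-1$, for all $n$ and $k$.

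## 1 Introduction

When the same numbers count several structures, one hopes to find a single object that specializes to all of them. The Narayana numbers count noncrossing partitions. They are also dimensions of irreducible representations of general linear groups, and of certain spaces of diagonal coinvariants. The last of these carry the bigrading that defines $N_{n,k}(q,t)$.

Cainelli, Luccioli, Iraci, D'Adderio and Paolini [6] interpreted $N_{n,k}(q,t)$ on noncrossing partitions, with *skip* as the first statistic. For $k=3$ their machine search found a partner, *leap*, which they exchanged with skip by an explicit bijection. Our starting point is that leap encodes a monomial basis for the coordinate ring of a quadric (Section 6.3), so that

$$\sum_{b\ge0}N_{3+b,3}(q,t)\,w^b=\frac{1-q^2t^2w^2}{\prod_{i+j\le2}(1-q^it^jw)}.\tag{1}$$

The denominator treats $q$, $t$ and $1$ symmetrically. Moreover, a smooth quadric in six variables is the Grassmannian $\mathrm{Gr}(2,4)$.

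We show that both observations reflect a structure present for every $k$. The group $GL_3$ has three orbits on plane conics, and we construct two flat equivariant families with the following fibers.

| Conic | First family ($n$ fixed) | Second family ($k$ fixed) |
|---|---|---|
| smooth | two-column representations of $GL_{n-1}$ | $\mathrm{Gr}(2,k+1)$ |
| two lines | span of the noncrossing partitions of $[n]$ | toric ring spanned by noncrossing partitions with $k-1$ arcs |
| double line | spaces of diagonal coinvariants | polynomials with at most $k$ independent derivatives |

In the last row, the graded pieces have characters $N_{n,k}(q,t)$. Our contributions are the following.

- We prove that the diagonal coinvariant spaces behind $N_{n,k}(q,t)$ are the unique flat limit of a quadratic algebra of noncrossing partitions (Theorem 4.1).
- We prove that the variety of bivariate polynomials with at most $k$ independent derivatives is a flat degeneration of $\mathrm{Gr}(2,k+1)$ (Theorem 4.2).
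- We lift $N_{n,k}(q,t)$ to an expression symmetric in three variables, compare it with a mirror-symmetric enumerator of noncrossing partitions, and evaluate it at $t=-1$ (Section 6).
- We explain the bijection of [6] algebraically, and determine for every $k$ which homogeneous partners of skip exist (Section 6.3).

The proofs rely on Haiman's theorems. They do not give a closed-form exchanging bijection for general $k$.

## 2 Related Work

**Symmetry in $q,t$-combinatorics.** Aval, D'Adderio, Dukes, Hicks and Le Borgne [2] proved that $N_{n,k}$ is symmetric by relating it to the operator $\nabla$. For the $q,t$-Catalan polynomials, bijective proofs of symmetry through the involution principle appeared recently [3, 14]. These works concern two variables. To our knowledge, the $GL_3$ families and the degeneration of Theorem 4.2 are new.

**Deformations of diagonal coinvariants.** Feigin and Loktev [8] identified the spaces in Theorem 4.1(3) with the weight spaces of a Weyl module for $\mathfrak{sl}_2\otimes\mathbb C[x,y]$. In [9] they deformed such modules using the operators $s$ and $s\,\partial_s$. We use their deformation in Section 5.4. What we add is that it describes one line in a five-dimensional family, and that the whole family is flat.

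**The individual fibers.** Several fibers are familiar. Over a smooth conic, the first family gives the apolar algebra of the symmetric determinant [15]. The identification of pencils of binary forms with plane curves, used for the second family, goes back to Darboux's Poncelet curves [16]. Passing from a smooth conic to two lines gives the standard toric degeneration of the Grassmannian [12]. Polynomials with few derivatives are studied in connection with cactus varieties [4]. In two variables, the Hilbert function of the variety they form follows from Haiman's work [13].

## 3 $q,t$-Combinatorics Setup

### 3.1 Narayana Polynomials

Let $DR_m$ be the quotient of $\mathbb C[x_1,y_1,\dots,x_m,y_m]$ by the ideal generated by the $\mathfrak S_m$-invariants of positive degree. Let $Z_k$ be the reduced variety of ideals of colength $k$ in $\mathbb C[x,y]$ that are supported at the origin. Let $B$ be the vector bundle on $Z_k$ with fiber $\mathbb C[x,y]/J$ at $J$. We use three published results.

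**Fact 1** [13, 2]. We have $\dim DR_m=(m+1)^{m-1}$. The bigraded Hilbert series of $DR_{n-1}^{\mathfrak S_{k-1}\times\mathfrak S_{n-k}}$ is $\langle\nabla e_{n-1},h_{k-1}h_{n-k}\rangle=N_{n,k}(q,t)$. In particular, $N_{n,k}$ is symmetric.

**Fact 2** [13, 1, 7]. The natural map $\mathrm{Sym}^b(\mathbb C[x,y])\to H^0(Z_k,\mathrm{Sym}^bB)$ is surjective. Its target has bigraded Hilbert series $\langle\Delta_{h_b}e_k,e_k\rangle=N_{k+b,k}(q,t)$.

Indeed, by [13, Theorem 2.2], the sections on $Z_k$ of the Procesi bundle tensored with $B^{\otimes b}$ form a quotient of $DR_k\otimes\mathbb C[x,y]^{\otimes b}$. Taking $\mathfrak S_k\times\mathfrak S_b$-invariants gives surjectivity. The character is computed in [13, §3]. For its equality with $N_{k+b,k}$, see [1, 7].

**Fact 3** [5]. The ideals $(x^k,\;y-x\phi(x))$, with $\phi\in\mathbb C[x]$, are dense in $Z_k$.

### 3.2 Noncrossing Partitions

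Let $\mathsf{NC}(n,k)$ be the set of noncrossing partitions of $[n]$ with $n-k+1$ blocks. Joining consecutive elements of each block gives $k-1$ arcs. List their left endpoints as $o_1<\dots<o_{k-1}$ and their right endpoints as $o'_1<\dots<o'_{k-1}$.

This encoding is a bijection onto the pairs of increasing sequences in $[n]$ with $o_p<o'_p$ for all $p$. Its inverse scans from the left and joins each right endpoint to the nearest earlier unmatched left endpoint.

The skip statistic is $\mathrm{skip}(\pi)=\sum_p(o'_p-o_p-1)$. By [6],

$$N_{n,k}(q,1)=\sum_{\pi\in\mathsf{NC}(n,k)}q^{\mathrm{skip}(\pi)}.\tag{2}$$

Put $\lambda_p=o_p-p$ and $\mu_p=n-k+1+p-o'_p$. The sequence $\lambda$ weakly increases, $\mu$ weakly decreases, and the condition $o_p<o'_p$ becomes $\lambda_p+\mu_p\le n-k$. Thus $\pi$ corresponds to two disjoint Young diagrams in opposite corners of a rectangle with $k-1$ rows and $n-k$ columns. The number of uncovered cells is $\mathrm{skip}(\pi)$.

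We set $\mathrm{left}(\pi)=|\lambda|$ and $\mathrm{right}(\pi)=|\mu|$. The *flip* $i\mapsto n+1-i$ exchanges the two diagrams. Up to a change of variables and normalization, the enumerator of $(\mathrm{left},\mathrm{right})$ is the bivariate Narayana polynomial of Fürlinger and Hofbauer [10].

## 4 Two Families over the Space of Conics

### 4.1 Formulation

Let $V$ have basis $x,y,z$. Let $G=GL(V)$, let $T$ be its diagonal torus, and let $GL_2\subset G$ act on $\langle x,y\rangle$ and fix $z$. We write $T$-weights as monomials in $x,y,z$.

A *conic* is a nonzero symmetric bilinear form $c$ on $V$, up to scale. Conics form a space $\mathbb P^5$ with coordinates $c_{uv}=c(u,v)$ for $u,v\in\{x,y,z\}$. The coordinate $c_{uv}$ has weight $uv$. The three $G$-orbits are the smooth conics, the line pairs and the double lines, of ranks $3$, $2$ and $1$. We write:

- $U$ for the open set of conics of rank at least $2$;
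- $c_1$ for the line pair whose only nonzero coordinate is $c_{xy}$;
- $c_0$ for the double line whose only nonzero coordinate is $c_{zz}$;
- $\Omega$ for the affine chart $c_{zz}\ne0$.

Let $V_d=\mathrm{Sym}^dV$ and $S(d)=\mathrm{Sym}(V_d)$. Write $[g]$ for the generator corresponding to $g\in V_d$. Then $S(d)$ is the polynomial ring in the variables

$$f_{ij}=[x^iy^jz^{d-i-j}],\qquad i+j\le d.$$

A *flat family* of quotients $S(d)/I_c$ is a collection of homogeneous ideals $I_c$ such that, in each degree $b$, the map $c\mapsto(I_c)_b$ is a morphism to a Grassmannian. The family is *equivariant* if $gI_c=I_{gc}$ for all $g\in G$.

Let $\mathbf p=(x,y,z)$ and $\mathbf p'=(x',y',z')$. We identify $[g][h]\in S(d)_2$ with the polynomial $g(\mathbf p)h(\mathbf p')+h(\mathbf p)g(\mathbf p')$. Multiplying such polynomials gives maps $S(d)_2\times S(e)_2\to S(d+e)_2$.

For a conic with Gram matrix $C$, define

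$$L_c=\ker\big(S(1)_2\to\mathbb C,\ [u][v]\mapsto c(u,v)\big),\qquad Q_c=(\mathbf p\times\mathbf p')^{\mathsf T}C\,(\mathbf p\times\mathbf p')\in S(2)_2 .$$

These satisfy $gL_c=L_{gc}$ and $gQ_c=(\det g)^2Q_{gc}$. Let $L_c^e$ be the span of all products of $e$ elements of $L_c$. For $c\in U$, define the quadratic algebras

$$A_c=S(n-2)\big/\big(L_c^{\,n-2}\big),\qquad R_c=S(k-1)\big/\big(Q_cL_c^{\,k-3}\big).$$

When $k=2$, the algebra $R_c$ has no relations.

### 4.2 Main Results

**Theorem 4.1.** *Let $n\ge2$ and $d=n-2$. The algebras $A_c$ extend uniquely to a flat family over all of $\mathbb P^5$, and this family is equivariant. Its component of degree $b=k-1$, for $1\le k\le n$, has the following fibers.*

1. *At a smooth conic, it is the irreducible $GL_{n-1}$-module of shape $(2^{k-1})$.*
2. *At $c_1$, it has a basis indexed by $\mathsf{NC}(n,k)$, with weights $(xy)^{\binom{k-1}2}x^{\mathrm{left}}y^{\mathrm{right}}z^{\mathrm{skip}}$.*
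3. *At $c_0$, it is isomorphic to $DR_{n-1}^{\mathfrak S_{k-1}\times\mathfrak S_{n-k}}$ through the $GL_2$-equivariant map*

$$f_{i_1j_1}\cdots f_{i_bj_b}\longmapsto\sum_{\sigma\in\mathfrak S_b}\prod_{p=1}^b(d-i_p-j_p)!\;x_{\sigma(p)}^{i_p}y_{\sigma(p)}^{j_p}.\tag{3}$$

Let $\mathcal X_k$ be the reduced variety of bivariate polynomials $P$ whose partial derivatives of all orders, including $P$ itself, span a space of dimension at most $k$. Such polynomials have degree at most $k-1$. We use the coordinates

$$f_{ij}(P)=(k-1-i-j)!\;\partial_1^i\partial_2^jP(0).$$

**Theorem 4.2.** *Let $k\ge2$. The algebras $R_c$ extend uniquely to a flat family over all of $\mathbb P^5$, and this family is equivariant. It has the following fibers.*

1. *At a smooth conic, $R_c$ is the Plücker coordinate ring of $\mathrm{Gr}(2,k+1)$.*
2. *At $c_1$, the component of degree $n-k$ has a basis indexed by $\mathsf{NC}(n,k)$, with weights $x^{\mathrm{left}}y^{\mathrm{right}}z^{\mathrm{skip}}$.*
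3. *At $c_0$, it is $\mathbb C[\mathcal X_k]$. The component of degree $n-k$ has $GL_2$-character $N_{n,k}(q,t)$.*

*In particular, $\mathbb P(\mathcal X_k)$ is a flat limit of projective translates of $\mathrm{Gr}(2,k+1)$ in its Plücker embedding.*

The extension cannot be obtained by setting $c=c_0$ in the defining quadrics. For example, when $k=8$, every term of every element of $Q_{c_0}L_{c_0}^5$ has degree at least $9$ in $x,y,x',y'$. These quadrics therefore vanish on all quartics. But a general quartic has $9$ independent derivatives, so it is not in $\mathcal X_8$.

## 5 Proofs of the Main Results

We first prove flatness over $U$. We then show that extension to $\mathbb P^5$ can be tested on a single line, and we compute both limits along that line.

### 5.1 Line Pairs and Smooth Conics

**Proposition 5.1.** *Parts 1 and 2 of both theorems hold, and both families are flat and equivariant over $U$. At $c_1$, the swap $x\leftrightarrow y$ permutes the basis by the flip.*

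*Proof.* Write $d=n-2$ for $A$ and $d=k-1$ for $R$.

*Line pairs.* Take $c=c_1$ and set $z=z'=1$. Then

$$L_c=\langle1,\;x+x',\;xx',\;y+y',\;yy'\rangle,$$

and $Q_c$ is proportional to $(x-x')(y-y')$.

Products of at most $r$ factors from $\{x+x',xx'\}$ span the symmetric polynomials of degree at most $r$ in each of $x,x'$. Multiplying by $x-x'$ gives the antisymmetric polynomials of degree at most $r+1$ in each variable. Hence the relations are

$$\begin{aligned}A_{c_1}:&\quad f_{ij}f_{i'j'}+f_{ij'}f_{i'j}=0&&(i\le i',\ j\le j',\ i'+j'\le d),\\ R_{c_1}:&\quad f_{ij}f_{i'j'}-f_{ij'}f_{i'j}=0&&(i<i',\ j<j',\ i'+j'\le d).\end{aligned}\tag{4}$$

Suppose a monomial contains $f_{ij}f_{i'j'}$ with $i<i'$ and $j<j'$. Applying (4) lowers the sum of the products $ij$ over its factors. So both algebras are spanned by the monomials $\prod_pf_{i_pj_p}$ with $(i_p)$ weakly increasing and $(j_p)$ weakly decreasing. In $A_{c_1}$, the relations with $i=i'$ or $j=j'$ force both sequences to be strict.

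To see that these monomials are independent, send $f_{ij}\mapsto u_iv_j$. Here the variables anticommute for $A$ and commute for $R$. This map respects (4), and it sends our monomials to distinct nonzero monomials, up to sign.

For $A$, the basis element attached to $\pi$ is $\prod_pf_{o_p-1,\,n-o'_p}$. For $R$, it has one factor $f_{ij}$ for each column of the rectangle, where the column contains $i$ cells of $\lambda$ and $j$ cells of $\mu$. The weights and the action of the swap are as claimed. Note that $A_{c_1}$ vanishes in degrees at least $n$.

*Smooth conics.* Let $c_*$ have $c_{zz}=2$, $c_{xy}=-1$ and all other coordinates zero. Substitute

$$\mathbf p=(\alpha\beta,\,1,\,\alpha+\beta),\qquad\mathbf p'=(\alpha'\beta',\,1,\,\alpha'+\beta').$$

This identifies $V_d$ with $\mathrm{Sym}^2E$, where $E=\mathbb C[\alpha]_{\le d}$. The space $L_{c_*}$ is spanned by

$$yy',\quad yz'+zy',\quad xy'+yx'+zz',\quad xz'+zx',\quad xx'.$$

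These are the elementary symmetric polynomials $e_0,\dots,e_4$ in $\alpha,\beta,\alpha',\beta'$. So $L_{c_*}^e$ consists of all symmetric polynomials of degree at most $e$ in each of these four variables.

In particular, $A_{c_*}=\mathrm{Sym}(\mathrm{Sym}^2E)/(\mathrm{Sym}^4E)$. The irreducible module of shape $(2^b)$ occurs in $\mathrm{Sym}^b(\mathrm{Sym}^2E)$. It survives in the quotient, because by Pieri's rule every constituent of the ideal has first row of length at least $4$.

This module has dimension $|\mathsf{NC}(n,b+1)|$, since its semistandard tableaux are those with rows $(o_p,o'_p-1)$. The orbit of $c_*$ is dense, so semicontinuity gives $\dim(A_{c_*})_b\le\dim(A_{c_1})_b$. Hence this module is all of $(A_{c_*})_b$.

For $R$, multiplication by $\alpha-\beta$ identifies $V_d$ with $\Lambda^2E'$, where $E'=\mathbb C[\alpha]_{\le k}$. The resultant formula gives

$$\tfrac12Q_{c_*}=(x-x')^2+(z-z')(zx'-xz')=(\alpha-\alpha')(\alpha-\beta')(\beta-\alpha')(\beta-\beta').$$

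So $(\alpha-\beta)(\alpha'-\beta')Q_{c_*}$ is a nonzero scalar multiple of the Vandermonde determinant. The relations therefore form $\Lambda^4E'\subset\mathrm{Sym}^2(\Lambda^2E')$, the space of Plücker quadrics.

In degree $b$, the Plücker ring has a basis of semistandard tableaux of shape $(b,b)$ with entries at most $k+1$. Sending $f_{ij}$ to the column $(i+1,\,k+1-j)$ matches our basis of $(R_{c_1})_b$ with these tableaux.

*Flatness.* In each degree, the ideal is the image of an equivariant map of vector bundles. We have shown that this map has constant rank on $U$, so its image there is a subbundle. ∎

### 5.2 An Extension Criterion

Let $c(\eta)$ be the conic with $c_{zz}=2$, $c_{yz}=\eta$ and all other coordinates zero. It is a line pair for $\eta\ne0$, and $c(0)=c_0$.

**Lemma 5.2.** *Let $S=S(d)_b$. Let $c\mapsto I_c$ be an equivariant morphism from $U$ to the Grassmannian of subspaces of codimension $N$ in $S$. Put $I_0=\lim_{\eta\to0}I_{c(\eta)}$, and assume that $I_0$ is $T$-stable.*

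*Let $\kappa$ be the exponent of $z$ in the weight of $\det(S/I_{c_1})$. Suppose that $x$ and $y$ both have exponent $\kappa$ in the weight of $\det(S/I_0)$.*

*Then the morphism extends uniquely and equivariantly to $\mathbb P^5$, with $I_{c_0}=I_0$. Moreover, every $T$-stable complement of $I_0$ is a complement of $I_c$ for all $c\in\Omega$.*

*Proof.* In Plücker coordinates, the morphism is given by forms of a common degree $\delta$ with no common factor. The common zeros of such forms are exactly the points of indeterminacy, so none of them lies in $U$.

The forms define a linear map $\Phi\colon\Lambda^NS\to\mathbb C[c_{uv}]_\delta$, unique up to a scalar. For $c\in U$, we have $\Phi(s_1\wedge\dots\wedge s_N)(c)\ne0$ exactly when the $s_i$ give a basis of $S/I_c$.

By uniqueness, $\Phi$ is equivariant up to a character of $G$. That is, $\Phi(g\xi)=(\det g)^e\,g\Phi(\xi)$ for some integer $e$. So $\Phi$ divides weights by $(xyz)^e$.

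First let $\xi$ be a wedge of weight vectors giving a basis of $S/I_{c_1}$. Then $\Phi(\xi)(c_1)\ne0$, so $\Phi(\xi)$ contains the monomial $c_{xy}^\delta$. Comparing exponents of $z$ gives $e=\kappa$.

Next let $W$ be a $T$-stable complement of $I_0$, and let $\xi$ span $\Lambda^NW$. By hypothesis, the weight of $\Phi(\xi)$ involves neither $x$ nor $y$. Therefore

$$\Phi(\xi)=\gamma\,c_{zz}^\delta\qquad\text{for some }\gamma\in\mathbb C.$$

Since $W$ is complementary to $I_{c(\eta)}$ for small $\eta\ne0$, we have $\gamma\ne0$.

So $c_0$ is not a common zero of the forms. The set of common zeros is $G$-stable and lies in the orbit of $c_0$, hence it is empty. Thus the morphism extends. Uniqueness, equivariance and $I_{c_0}=I_0$ follow by continuity. The last assertion follows from the displayed formula. ∎

### 5.3 Triangular Matrices

Let $H=\mathbb C[s]/(s^{d+1})$. Define a linear map $\rho_\eta\colon V_d\to\mathrm{End}(H)$ by

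$$\rho_\eta(x^iy^jz^r)=r!\;s^{i+j}(\eta\,\partial_s)^j .$$

For $\eta\ne0$, put $X=y/\eta$, $Y=z-y/\eta$ and $Z=x$. In this basis, the only nonzero coordinate of $c(\eta)$ is $c_{XY}$. So the relations at $c(\eta)$ are those in (4), with $[X^iY^jZ^{d-i-j}]$ in place of $f_{ij}$.

Let $\varepsilon_{ij}\in\mathrm{End}(H)$ send $s^i$ to $s^{d-j}$ and kill the other powers of $s$. Write $\mathrm{coef}_r$ for the coefficient of $s^r$.

**Lemma 5.3.** *For $\eta\ne0$ and $i+j\le d$, we have $\rho_\eta(X^iY^jZ^{d-i-j})=i!\,j!\;\varepsilon_{ij}$.*

*Proof.* For $u,v\in H$ and $i+j+r=d$,

$$\mathrm{coef}_d\big(v\cdot\rho_\eta(x^iy^jz^r)u\big)=\partial_s^r\big(v\cdot(\eta\partial_s)^ju\big)(0).$$

By the Leibniz rule, every $g\in V_d$ therefore satisfies

$$\mathrm{coef}_d\big(v\cdot\rho_\eta(g)u\big)=g\big(1,\;\eta\partial_{s_1},\;\partial_{s_1}+\partial_{s_2}\big)\,u(s_1)v(s_2)\Big|_{s_1=s_2=0}.$$

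This substitution sends $X,Y,Z$ to $\partial_{s_1},\partial_{s_2},1$. For $g=X^iY^jZ^{d-i-j}$ the result is $u^{(i)}(0)\,v^{(j)}(0)$, which proves the claim. ∎

### 5.4 The Limit of the First Family

**Proposition 5.4.** *Let $m=n-1$ and $0\le b\le m$. In degree $b$, the limit $I_0$ of the ideals of $A_{c(\eta)}$ is the kernel of the map* (3). *The image of that map is $DR_m^{\mathfrak S_b\times\mathfrak S_{m-b}}$.*

*Proof.* Here $\dim H=m$.

*Step 1: the Feigin–Loktev deformation [9].* Treat $\eta$ as an indeterminate. Let $\hat x_p$ and $\hat y_p$ act on the $p$-th factor of $H^{\otimes m}[\eta]$ as $s$ and $\eta s\partial_s$. Then $[\hat y_p,\hat x_p]=\eta\hat x_p$, and on a single factor

$$\rho_\eta(x^iy^jz^r)=r!\;\hat x^i\,\hat y(\hat y-\eta)\cdots(\hat y-(j-1)\eta).\tag{5}$$

Let $\theta$ span the alternating tensors in $H^{\otimes m}$. Let $M$ be the module generated by $\theta$ under $\eta$ and all the $\hat x_p,\hat y_p$. As a submodule of $H^{\otimes m}[\eta]$, it is free of finite rank over $\mathbb C[\eta]$.

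The operators $\hat x_p,\hat y_p$ commute on $M/\eta M$. The power sum $\sum_p\hat x_p^i\hat y_p^j$ multiplies $\theta$ by the trace of $\hat x^i\hat y^j$ on $H$. This trace is divisible by $\eta$ unless $i=j=0$. Power sums generate the diagonal invariants by Weyl's theorem, so $h\mapsto h\theta$ defines a surjection $DR_m\to M/\eta M$.

Now specialize $\eta$ to a nonzero number $\eta_0$. By Lemma 5.3 and (5), on each factor we can apply any matrix unit $s^i\mapsto s^{i'}$ with $i\le i'$. So the image of $M$ in $H^{\otimes m}$ contains every basis tensor $s^{e_1}\otimes\dots\otimes s^{e_m}$ whose exponent vector is entrywise at least some permutation of $(0,\dots,m-1)$.

The corresponding sequences $(m-e_p)$ are the parking functions, of which there are $(m+1)^{m-1}$. Hence

$$(m+1)^{m-1}\le\operatorname{rank}M=\dim M/\eta M\le\dim DR_m .$$

By Fact 1 these are equalities. Thus $M/\eta M\cong DR_m$, and $M/(\eta-\eta_0)M$ embeds in $H^{\otimes m}$ for every $\eta_0\ne0$.

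*Step 2: the relations hold.* Define $\Psi\colon S(d)_b\to M$ by

$$[g_1]\cdots[g_b]\longmapsto\sum_{\sigma\in\mathfrak S_b}\big(\rho_\eta(g_{\sigma(1)})\otimes\dots\otimes\rho_\eta(g_{\sigma(b)})\otimes1^{\otimes(m-b)}\big)\,\theta .$$

Let $\Psi_\eta$ denote its specialization to the fiber of $M$ at a value of $\eta$. By (5), the map $\Psi_0$ is (3).

Let $\eta\ne0$. By Lemma 5.3, a relation of $A_{c(\eta)}$ acts on two tensor factors as a multiple of

$$\Theta=\varepsilon_{ij}\otimes\varepsilon_{i'j'}+\varepsilon_{i'j}\otimes\varepsilon_{ij'}+\varepsilon_{i'j'}\otimes\varepsilon_{ij}+\varepsilon_{ij'}\otimes\varepsilon_{i'j}.$$

Precomposing with the swap of the two factors leaves $\Theta$ unchanged. So $\Theta$ kills alternating tensors.

Every element of the ideal acts on $\theta$ as a sum of operators, each having such a $\Theta$ in two of its factors. Thus $\Psi_\eta$ kills the ideal of $A_{c(\eta)}$ in degree $b$. Since $M$ is free, we may pass to the limit and obtain $I_0\subseteq\ker\Psi_0$.

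*Step 3: the image.* In $DR_m$, a power sum of positive degree in the last $m-b$ pairs of variables is the negative of the same power sum in the first $b$ pairs. So every element of $DR_m^{\mathfrak S_b\times\mathfrak S_{m-b}}$ is represented by an $\mathfrak S_b$-invariant polynomial in the first $b$ pairs.

For a linear form $\ell$, put $\ell_p=\ell(x_p,y_p)$. Then $\prod_p(\tau-\ell_p)=\tau^m$ in $DR_m[\tau]$, so $\ell_p^m=0$. Hence all monomials of degree greater than $d=m-1$ in a single pair vanish.

It follows that $\Psi_0$ has the stated image. By Fact 1 and (2), its kernel has codimension $|\mathsf{NC}(n,b+1)|$. This is also the codimension of $I_0$, so the two coincide. ∎

### 5.5 The Limit of the Second Family

**Proposition 5.5.** *In degree $b$, the limit $I_0$ of the ideals of $R_{c(\eta)}$ consists of the forms vanishing on $\mathcal X_k$. The quotient has character $N_{k+b,k}(q,t)$.*

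*Proof.* Here $d=k-1$. To a polynomial $P$, attach the functional $g\mapsto(g(\partial_1,\partial_2)P)(0)$ on $\mathbb C[x,y]$. The largest ideal in its kernel is the annihilator of $P$, whose colength is the dimension of the span of the derivatives of $P$.

An ideal of colength at most $k$ that contains a power of $(x,y)$ contains a member of $Z_k$. Also, every member of $Z_k$ contains $(x,y)^k$. Hence $\mathcal X_k$ is the set of functionals that vanish on some $J\in Z_k$. In other words, it is the image of the total space of $B^*$.

Since $Z_k$ is reduced, a form of degree $b$ vanishes on $\mathcal X_k$ exactly when it gives the zero section of $\mathrm{Sym}^bB$. By Fact 2, $\mathbb C[\mathcal X_k]_b$ has character $N_{k+b,k}(q,t)$.

The functionals vanishing on $(x^k,\,y-x\phi(x))$ are those of the form $g\mapsto\mathrm{coef}_d\big(\omega(s)\,g(s,s\phi(s))\big)$, with $\omega\in\mathbb C[s]$. By Fact 3, the points

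$$f_{ij}=r!\;\mathrm{coef}_r(\omega\phi^j),\qquad r=d-i-j,\tag{6}$$

are therefore dense in $\mathcal X_k$.

We now deform each of these points. For $\eta\ne0$, define

$$u=\exp\Big(\eta^{-1}\!\int_0^s\phi\Big),\qquad v=\omega/u,\qquad F_\eta(g)=\mathrm{coef}_d\big(v\cdot\rho_\eta(g)u\big).$$

By Lemma 5.3, $F_\eta(X^iY^jZ^{d-i-j})=u^{(i)}(0)\,v^{(j)}(0)$. So the point $F_\eta\in V_d^*$ satisfies the relations of $R_{c(\eta)}$.

On the other hand, $u^{-1}\circ\eta\partial_s\circ u=\eta\partial_s+\phi$, which gives

$$F_\eta(x^iy^jz^r)=r!\;\mathrm{coef}_r\big(\omega\cdot(\eta\partial_s+\phi)^j1\big).$$

This is polynomial in $\eta$, and at $\eta=0$ it is the point (6).

Hence $I_0$ vanishes on a dense subset of $\mathcal X_k$, so it lies in the ideal of $\mathcal X_k$. Both have codimension $|\mathsf{NC}(k+b,k)|$ in degree $b$, so they are equal. ∎

### 5.6 Completing the Proofs

Fix either family, and consider the degree corresponding to $\mathsf{NC}(n,k)$. By Proposition 5.1, the integer $\kappa$ in Lemma 5.2 is $\sum_\pi\mathrm{skip}(\pi)$.

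By Propositions 5.4 and 5.5, the limit $I_0$ is $T$-stable and its quotient has character $N_{n,k}(q,t)$. So the exponents of $x$ and $y$ in the determinant of this quotient are $\partial_qN_{n,k}(1,1)$ and $\partial_tN_{n,k}(1,1)$. By (2) and symmetry, both equal $\kappa$.

Lemma 5.2 now extends each graded component to $\mathbb P^5$. The components of $A_c$ of degree at least $n$ extend by zero. The extended subspaces form ideals, because this is a closed condition that holds on $U$. This proves Theorems 4.1 and 4.2. ∎

## 6 Combinatorial Consequences

Throughout this section, $n\ge k\ge2$ and $b=n-k$.

### 6.1 Three Variables and the Value at $t=-1$

**Corollary 6.1.** *There is a Laurent polynomial $K_{n,k}(x,y,z;u)$ with integer coefficients, symmetric in $x,y,z$, such that*

$$K_{n,k}(q,t,1;1)=N_{n,k}(q,t),\qquad K_{n,k}(x,y,z;xy)=\sum_{\pi\in\mathsf{NC}(n,k)}x^{\mathrm{left}(\pi)}y^{\mathrm{right}(\pi)}z^{\mathrm{skip}(\pi)}.$$

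*Proof.* The spaces $(R_c)_b$ form an equivariant vector bundle on $\mathbb P^5$. By the syzygy theorem, it has a finite equivariant resolution with terms $\bigoplus_jM_{ij}\otimes\mathcal O(-j)$, where the $M_{ij}$ are $G$-modules. Put

$$K_{n,k}=\sum_{i,j}(-1)^i\,\mathrm{ch}(M_{ij})\,u^{-j}.$$

The resolution stays exact on fibers. The fiber of $\mathcal O(1)$ has weight $z^2$ at $c_0$ and weight $xy$ at $c_1$, so Theorem 4.2 gives both identities. ∎

**Corollary 6.2.** *We have $N_{n,k}(q,-1)=\sum_\pi q^{\mathrm{skip}(\pi)}$, where the sum is over the partitions in $\mathsf{NC}(n,k)$ fixed by the flip.*

*Proof.* Let $g=\mathrm{diag}(q,-1,1)$. It fixes the conic $c\in\Omega$ whose nonzero coordinates are $c_{zz}=1$ and $c_{yy}=-1$. By the last assertion of Lemma 5.2, the trace of $g$ on $(R_c)_b$ equals its trace on $(R_{c_0})_b$, which is $N_{n,k}(q,-1)$.

In the basis $z+y,\ z-y,\ x$, the conic $c$ takes the form of $c_1$. The element $g$ swaps the first two vectors and multiplies the third by $q$. By Proposition 5.1, it sends the basis element of $\pi$ to $q^{\mathrm{skip}(\pi)}$ times that of the flipped partition. Taking the trace gives the formula. ∎

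For example, the fixed partitions in $\mathsf{NC}(5,3)$ are $234$, $12\mid45$, $135$ and $15\mid24$, with singletons omitted. So $N_{5,3}(q,-1)=2+q^2+q^4$.

### 6.2 Plücker Coordinates and Positivity

View antisymmetric polynomials in $\alpha,\beta$, of degree at most $k$ in each variable, as linear combinations of the Plücker coordinates of $\mathrm{Gr}(2,k+1)$. Assign bidegree $(i,j)$ to

$$f_{ij}=(\alpha-\beta)(\alpha\beta)^i(\alpha+\beta)^{k-1-i-j}.$$

Let $\mathcal F_{r,s}\subseteq\mathbb C[\mathrm{Gr}(2,k+1)]_b$ be the span of the monomials in the $f_{ij}$ whose bidegree is $(r-e,s-e)$ for some $e\ge0$.

**Corollary 6.3.**

1. *The coefficient of $q^rt^s$ in $N_{n,k}(q,t)$ is $\dim\mathcal F_{r,s}-\dim\mathcal F_{r-1,s-1}$.*
2. *There is a function $\mathrm{drop}\colon\mathsf{NC}(n,k)\to\mathbb N$ such that*
$$N_{n,k}(q,t)=\sum_\pi q^{\mathrm{left}(\pi)-\mathrm{drop}(\pi)}\,t^{\mathrm{right}(\pi)-\mathrm{drop}(\pi)}.$$
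*In particular, $\big(N_{n,k}(q,t)-\sum_\pi q^{\mathrm{left}(\pi)}t^{\mathrm{right}(\pi)}\big)/(1-qt)$ lies in $\mathbb N[q,t]$.*

*Proof.* Choose a basis $\mathcal B$ of $(R_{c_0})_b$ consisting of monomials in the $f_{ij}$. Its bidegree enumerator is $N_{n,k}$. By Lemma 5.2, it is a basis at every $c\in\Omega$.

Expand a monomial $\mathbf m$ in this basis. The coefficient of $\mathbf v\in\mathcal B$ is a regular function on $\Omega$ of weight $\mathrm{wt}(\mathbf m)/\mathrm{wt}(\mathbf v)$.

Restrict to the line through $c_0$ and $c_1$. There this coefficient is a polynomial in $c_{xy}/c_{zz}$, which has weight $xy/z^2$. So it vanishes unless the bidegree of $\mathbf v$ is that of $\mathbf m$ minus $(e,e)$, for some $e\ge0$.

The smooth conic $c_*$ lies on this line. Hence $\mathcal F_{r,s}$ has as a basis the elements of $\mathcal B$ of bidegrees $(r-e,s-e)$ with $e\ge0$. This proves part 1.

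The monomials indexed by $\mathsf{NC}(n,k)$ form a basis at $c_1$, and hence at a general point of the line. A nonzero term in the determinant of their transition matrix to $\mathcal B$ gives a bijection $\mathsf{NC}(n,k)\to\mathcal B$. This bijection lowers each bidegree by some $(e,e)$, and we take $\mathrm{drop}(\pi)=e$. ∎

### 6.3 The Machine-Discovered Statistics

For $k=3$, Theorem 4.2 gives

$$R_{c_0}=\mathbb C[f_{ij}:i+j\le2]\,/\,(f_{20}f_{02}-f_{11}^2).$$

The monomials not divisible by $f_{20}f_{02}$ form a basis, which gives (1).

For $\pi\in\mathsf{NC}(n,3)$, let $g_0,g_1,\dots$ count the singletons before, between and after the elements of its non-singleton blocks. Attach a monomial to $\pi$ as follows.

| Non-singleton blocks | Monomial |
|---|---|
| one triple | $f_{01}^{g_0}f_{11}^{g_1}f_{10}^{g_2}f_{00}^{g_3}$ |
| two nested pairs | $f_{01}^{g_0}f_{11}^{g_1}f_{20}^{g_2+1}f_{10}^{g_3}f_{00}^{g_4}$ |
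| two unnested pairs | $f_{01}^{g_0}f_{11}^{g_1}f_{02}^{g_2+1}f_{10}^{g_3}f_{00}^{g_4}$ |

This is a bijection onto the basis in degree $n-3$. Comparison with the formulas of [6] shows that the bidegree is $(\mathrm{skip},\mathrm{leap})$. Their exchanging bijection is exactly the automorphism $f_{ij}\leftrightarrow f_{ji}$.

The search in [6] also imposed homogeneity. Embed $\mathsf{NC}(n,k)$ in $\mathsf{NC}(n+1,k)$ by appending a singleton. A *partner of skip* is a function on the union of these sets that, together with skip, gives $N_{n,k}(q,t)$ for every $n$. It is *$h$-homogeneous* if shifting all non-singleton blocks one step to the right increases it by $h$. For $k=3$, the possible values were found in [6] to be $h=1,2$.

**Corollary 6.4.** *An $h$-homogeneous partner of skip exists if and only if $1\le h\le k-1$.*

*Proof.* An $h$-homogeneous function can be prescribed freely on the partitions in which $1$ is not a singleton. Enumerate these partitions by skip and the prescribed function, with the extra weight $w^{l-k}$, where $l$ is the largest non-singleton element. The function is a partner exactly when this enumerator equals

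$$(1-w)(1-t^hw)\sum_{b\ge0}N_{k+b,k}(q,t)\,w^b.\tag{7}$$

By (2), equality holds automatically at $t=1$. So a partner exists exactly when (7) has nonnegative coefficients.

The coefficient of $w$ in (7) is $\sum_{i+j\le k-1}q^it^j-1-t^h$. This forces $1\le h\le k-1$.

Conversely, (6) embeds $R_{c_0}$ in a polynomial ring. The generator $f_{00}$ is a multiple of $\mathrm{coef}_d(\omega)$, and this variable occurs in no other generator. Hence $R_{c_0}=R'[f_{00}]$ is a polynomial ring over a domain $R'$. For $1\le h\le k-1$, the element $f_{0h}\in R'$ is nonzero. So (7) is the Hilbert series of $R'/(f_{0h})$. ∎

## 7 Conclusions and Future Directions

Noncrossing partitions graded by skip, and the spaces with character $N_{n,k}(q,t)$, are fibers of one $GL_3$-equivariant bundle at different torus-fixed conics. The swap $x\leftrightarrow y$ fixes both conics. It acts as the flip on one fiber and gives the $q,t$-symmetry on the other.

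The $q,t$-Catalan polynomials $C_n$ with $n\ge2$ admit no such bundle. The torus $\mathrm{diag}(q,q^{-1},1)$ fixes the line through $c_0$ and $c_*$ pointwise, so $C_n(q,q^{-1})$ would be a character of $SO_3$. But by the formula of Garsia and Haiman [11], it contains $q^{\binom n2}$ and not $q^{\binom n2-1}$.

Two problems remain. The first is to find a simple formula for drop that is invariant under the flip, which would make the flip itself an exchanging bijection. Corollary 6.3 provides neither a formula nor invariance.

For $k=3$, one can take drop to be the smaller of the numbers of initial and final singletons. These numbers are the exponents of $f_{20}$ and $f_{02}$ in the basis of $R_{c_1}$. This choice multiplies the Hilbert series of $R_{c_1}$ by $(1-q^2t^2w^2)/(1-qtw^2)$, and the result is (1).

The second problem is to decide whether the bundles $(A_c)_{k-1}$ and $(R_c)_{n-k}$ are isomorphic up to a line bundle. This would be an analogue of Hermite reciprocity for ternary forms.
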